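\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\D}[1]{\mathbf{D}_{[#1]}}
\newcommand{\Dt}[1]{\tilde{\mathbf{D}}_{[#1]}}
\newcommand{\X}[1]{\mathbf{X}_{\langle #1\rangle}}
\newcommand{\T}{^{\rm T}}
\allowdisplaybreaks

\begin{document}
\title{Exact Coherence, Decay and Noise Thresholds for Simultaneous BOMP/BOLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when simultaneous block orthogonal matching pursuit (S-BOMP) and simultaneous block orthogonal least squares (S-BOLS) find the $k$ significant blocks of a signal in $k$ iterations. Given the block-coherence, the sub-coherence and the block magnitudes, we compute the exact worst-case noise tolerance of each iteration by a water-filling formula. The resulting recovery condition is necessary and sufficient for all magnitudes when the algorithms may start from any correct partial support. From the empty support, it is necessary and sufficient for every log-convex decay, including geometric and power-law decay. The exact thresholds are new even for conventional OMP and OLS. They correct and sharpen the recovery conditions of Lu, Wang and Chen, and they determine the noiseless threshold of fast S-BOLS for such decays to within one third of a block. For Gaussian signals we remove the decay assumption: both least-squares algorithms succeed at every fixed signal-to-noise ratio from a logarithmic data volume, up to one block below the limit set by coherence.
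\end{abstract}

\section{Introduction}

\IEEEPARstart{J}{oint} sparse recovery seeks the common support of the columns of $\mb X\in\mathbb R^{N\times E}$ from the multiple measurement vectors (MMV)
\begin{equation}\label{model}
\mb Y=\mb D\mb X+\mb N,
\end{equation}
where $\mb D\in\mathbb R^{M\times N}$ is known and $\mb N$ is noise. In the block MMV (BMMV) model, the significant rows of $\mb X$ form $k$ blocks of length $d$.

Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) build a support one index at a time. OMP maximizes the correlation with the residual, and OLS minimizes the next residual. Lu, Wang and Chen \cite{LWC} studied three BMMV versions: simultaneous block OMP (S-BOMP), simultaneous block OLS (S-BOLS), and fast S-BOLS (FS-BOLS). Greedy methods can be analyzed through restricted isometry constants \cite{Wen} or through the mutual incoherence property (MIP). We use the latter, which can be evaluated for a given matrix.

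For $d=E=1$, coherence $\mu<1/(2k-1)$ guarantees noiseless recovery \cite{Tropp}, and this bound is sharp \cite{CWX}. Its block version is due to Eldar, Kuppinger and B\"olcskei \cite{EKB}, with extensions to noise in \cite{BE} and to tensors in \cite{Tensor}. Herzet, Dr\'emeau and Soussen \cite{HDS} showed that decay relaxes the bound up to $\mu<1/k$, and no further. They gave a one-step condition involving the $\ell_1$ and $\ell_\infty$ norms of the unselected coefficients, and deduced conditions on consecutive magnitudes, with and without noise. Studer \cite{Studer} imposed the noiseless one-step condition on all subsets of the support and applied it to geometric decay. The main results of \cite{LWC}, Theorems 1 and 2 there, are BMMV analogues of the conditions of \cite{HDS}.

Several questions remain. The tightness results of \cite{HDS} are noiseless, and that paper leaves open the optimal coherence for a prescribed decay pattern. Theorem 2 of \cite{LWC} is stated only in the limit of vanishing coherence, and the sparsity bound drawn from its Theorem 1 turns out to be false. The analysis in \cite{LWC} also places an upper limit on the data volume $E$. Our contributions are the following.

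\begin{enumerate}
\item For all $d$, $E$ and block magnitudes, we determine the smallest perturbation that can cause a wrong selection in a given iteration of S-BOMP or S-BOLS (Theorem~\ref{th:one}).
\item We derive a nonasymptotic $k$-iteration condition (Theorem~\ref{th:main}). It is exact for all magnitudes if any correct initial support is allowed, and exact from the empty support for log-convex magnitudes. This answers the question of \cite{HDS} for log-convex decay, also with noise. For other decay patterns we locate the noiseless empty-start threshold only within a factor $3/2$.
\item Without noise, our condition for FS-BOLS costs only one third of a block more (Theorem~\ref{th:fs}).
\item For Gaussian signals, a volume $dE$ logarithmic in the number of blocks replaces decay (Theorem~\ref{th:vol}). No upper limit on $E$ is needed, and S-BOLS and FS-BOLS need no minimum signal-to-noise ratio (SNR).
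\end{enumerate}

Sections~\ref{s:pre} and \ref{s:alg} fix the model and the algorithms. Section~\ref{s:main} contains the deterministic results, Section~\ref{s:vol} treats the data volume, and Section~\ref{s:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Notations}

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Also, $s_+=\max\{s,0\}$, $[t,t']=\{t,\dots,t'\}$, and $\mb 1_d$ is the all-ones vector of length $d$. The column blocks of $\mb D$ are $\D j\in\mathbb R^{M\times d}$ and the row blocks of $\mb X$ are $\X j\in\mathbb R^{d\times E}$, for $1\le j\le N_B=N/d$.

\subsection{BMMV Model}

The significant blocks are indexed by $\Omega=[1,k]$, where $k<N_B$. Their magnitudes $x_j=\|\X j\|_F$ satisfy $x_1\ge\dots\ge x_k>0$, and we call $\mb x=(x_1,\dots,x_k)$ the \emph{profile}. A profile is \emph{log-convex} if $x_{j+1}/x_j$ is nondecreasing in $j$. Flat, geometric and power-law profiles are log-convex.

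Noise and insignificant blocks are collected in the perturbation
\[
\mb W=\mb N+\sum_{j\notin\Omega}\D j\X j .
\]

\subsection{Useful Definitions}

\begin{definition}[Block-coherence and sub-coherence \cite{EKB}]
The class $\mathcal D$ consists of the matrices, of any size, with unit-norm columns such that $\|\D i\T\D j\|_2\le d\mu_B$ for $i\ne j$, and distinct columns of the same block have inner product at most $\nu$ in absolute value.
\end{definition}

We abbreviate
\[
a=1-(d-1)\nu,\quad \bar a=1+(d-1)\nu,\quad b=d\mu_B,\quad c=a+b,\quad \Lambda=a/b,
\]
and assume $a,b>0$. For $d=1$ we have $\Lambda=1/\mu$. By Ger\v sgorin's theorem, the eigenvalues of $\D j\T\D j$ lie in $[a,\bar a]$. In particular, if every column of $\mb N$ has norm at most $\epsilon$, as in \cite{LWC}, then
\begin{equation}\label{tail}
\|\mb W\|_F\le\sqrt E\,\epsilon+\sqrt{\bar a}\sum_{j\notin\Omega}\|\X j\|_F .
\end{equation}

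\begin{definition}[Water level]\label{def:water}
Let $\mb x\in(0,\infty)^r$, $S=\sum_jx_j$, $h>r+1$ and $\theta\ge1$. The water level is the solution $L>0$ of
\begin{equation}\label{level}
L=\frac{2S}{h}+\Big(\theta-\frac4h\Big)\tau,\qquad \tau=\sum_j(x_j-L)_+ ,
\end{equation}
and we set
\begin{equation}\label{g}
g_h(\mb x)=\sum_j(x_j-L)_+^2+\Big(\theta-\frac4h\Big)\tau^2 .
\end{equation}
\end{definition}

Equation \eqref{level} is piecewise linear in $L$, and Lemma~\ref{l:water} shows that it has a unique solution.

\section{Joint Block-Sparse Recovery Algorithms}\label{s:alg}

Let $Q$ be the set of blocks selected so far, and let $\mb P$ be the orthogonal projector onto their span. Put $\mb P^\bot=\mb I-\mb P$, $\mb R=\mb P^\bot\mb Y$ and $\Dt j=\mb P^\bot\D j$. Each algorithm of \cite{LWC} adds to $Q$ an index $j\notin Q$ that maximizes the \emph{score} $\|\mb K_j\mb R\|_F=\|\mb K_j\mb Y\|_F$, where
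\[
\mb K_j=\begin{cases}\Dt j\T&\text{for S-BOMP},\\ \mb\Pi_j&\text{for S-BOLS},\\ \mb T_j\Dt j\T&\text{for FS-BOLS}.\end{cases}
\]
Here $\mb\Pi_j$ is the orthogonal projector onto the range of $\Dt j$, so that S-BOLS minimizes the next residual. The diagonal matrix $\mb T_j$ contains the reciprocals of the column norms of $\Dt j$.

The algorithms run until $|Q|=k$, starting from $Q=\emptyset$ unless stated otherwise. An algorithm \emph{recovers} $\Omega$ if it ends with $Q=\Omega$ however ties are broken. Otherwise it \emph{fails}. In Definition~\ref{def:water} we always take
\[
\theta=\frac{\bar a+b}{a+b}\ \text{ for S-BOMP},\qquad \theta=1\ \text{ for S-BOLS}.
\]

\section{Performance Guarantees}\label{s:main}

For $Q\subsetneq\Omega$, write
\[
J=\Omega\setminus Q,\qquad l=|Q|,\qquad r=|J|,\qquad h=\Lambda+1-l=\Lambda+1-k+r .
\]
If $\Lambda>k$, then $h>r+1$.

\subsection{Some Useful Lemmas}

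The first lemma is the block form of \cite[Lemma 1]{HDS}.

\begin{lemma}\label{l:proj}
Let $\Lambda>k$ and $Q\subsetneq\Omega$. Put $\gamma=lb/h\le a/h$, $\alpha=a-\gamma=c(1-1/h)$ and $\beta=b+\gamma=c/h$. For $\mb D\in\mathcal D$ and distinct $i,j\notin Q$,
\[
\|\mb P\D j\|_2^2\le\gamma,\qquad \Dt j\T\Dt j\succeq\alpha\mb I,\qquad\|\Dt i\T\Dt j\|_2\le\beta .
\]
\end{lemma}

\begin{IEEEproof}
The case $l=0$ is immediate. Otherwise, the Gram matrix of the selected blocks is at least $(a-(l-1)b)\mb I=bh\mb I$. For a unit vector $\mb u$, it follows that $\|\mb P\D j\mb u\|_2^2\le(bh)^{-1}\sum_{q\in Q}\|\D q\T\D j\mb u\|_2^2\le\gamma$. The other bounds follow from $\Dt i\T\Dt j=\D i\T\D j-(\mb P\D i)\T\mb P\D j$, which also holds for $i=j$.
\end{IEEEproof}

\begin{lemma}\label{l:water}
Equation \eqref{level} has a unique solution $L>0$. Put $e_j=(x_j-L)_+$, $z_j=\min\{x_j,L\}$, $Z=\sum_jz_j$ and $L^+=L+2\tau/h$. Then:
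\begin{enumerate}
\item[(i)] The conditions $g_h(\mb x)>0$, $\tau>0$ and $h\max_jx_j>2S$ are equivalent. When they hold, $\tau\le L\le Z$ and $L^+\le\max_jx_j$.
\item[(ii)] We have $g_h(\mb x)=\Psi(\mb e;\mb x)=\max_{\mb u\ge0}\Psi(\mb u;\mb x)$, where
\[
\Psi(\mb u;\mb x)=2\sum_ju_j\Big(x_j-\frac2h\sum_ix_i\Big)-\sum_ju_j^2-\Big(\theta-\frac4h\Big)\Big(\sum_ju_j\Big)^2 .
\]
\item[(iii)] If each $x_j'$ lies between $x_j$ and $L^+$, then $g_h(\mb x')\le g_h(\mb x)$.
\item[(iv)] If $\mb x$ and $\mb x'$ are positive and nonincreasing, and $x_j'/x_j$ is nondecreasing and at most $1$, then $g_h(\mb x')\le g_h(\mb x)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{a:water}.
\end{IEEEproof}

\subsection{Main Recovery Conditions}

For $\Lambda>k$ and a nonempty $J\subseteq\Omega$, define
\[
\eta_J=\sqrt{c\,g_h(\mb x_J)},\qquad \mb x_J=(x_j)_{j\in J},\qquad h=\Lambda+1-k+|J| .
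\]
This number is the exact tolerance of one iteration.

\begin{theorem}\label{th:one}
Fix $d$, $E$ and a profile $\mb x$. Let $\Lambda>k$, and consider an iteration of S-BOMP or S-BOLS with current support $Q=\Omega\setminus J$.
\begin{enumerate}
\item[(a)] If $\mb D\in\mathcal D$ and $\|\mb W\|_F<\eta_J$, then every maximizer of the score belongs to $J$.
\item[(b)] There are $\mb D\in\mathcal D$, a signal supported on $\Omega$ with profile $\mb x$, and a noise matrix whose columns all have norm $\eta_J/\sqrt E$, such that a block outside $\Omega$ maximizes the score.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:one}.
\end{IEEEproof}

The algorithms need not select blocks in order of magnitude, so exponentially many sets $J$ may occur. Our main theorem shows that it is enough to check intervals. Set
\[
\eta_*(\mb x)=\min_{1\le t\le t'\le k}\eta_{[t,t']},\qquad \eta^*(\mb x)=\min_{1\le t\le k}\eta_{[t,k]} .
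\]

\begin{theorem}\label{th:main}
Fix $d$, $E$ and a profile $\mb x$, and consider S-BOMP or S-BOLS. If $\Lambda\le k$, the algorithm fails for some $\mb D\in\mathcal D$ and some signal with profile $\mb x$, even with $\mb W=\mb 0$. If $\Lambda>k$, the following hold.
\begin{enumerate}
\item[(a)] The algorithm recovers $\Omega$ from every initial set $Q\subsetneq\Omega$, for all $\mb D\in\mathcal D$, all signals with profile $\mb x$ and all $\|\mb W\|_F\le\eta$, if and only if
\begin{equation}\label{main}
\eta<\eta_*(\mb x).
\end{equation}
\item[(b)] Started from $Q=\emptyset$, it fails on some such instance with $\|\mb W\|_F=\eta^*(\mb x)$.
\item[(c)] If $\mb x$ is log-convex, then $\eta_*(\mb x)=\eta^*(\mb x)$. Hence \eqref{main} is also necessary and sufficient for guaranteed recovery from $Q=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:main}.
\end{IEEEproof}

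\begin{remark}
By Lemma~\ref{l:water}(iv), the geometric profile ending at $x_{\min}$ minimizes $\eta_*$ over all profiles with $x_{j+1}\le qx_j$ and $x_k\ge x_{\min}$, where $q\le1$. Theorem~\ref{th:main} therefore gives the exact noise tolerance of this whole decay class. Moreover, $\Psi(\mb u;\mb x)$ decreases strictly in $\theta$ for nonzero $\mb u\ge0$. So when $(d-1)\nu>0$, every positive tolerance of S-BOLS is strictly larger than that of S-BOMP.
\end{remark}

FS-BOLS rescales the columns of a block separately. For it we obtain a slightly more restrictive condition.

\begin{theorem}\label{th:fs}
Let $\mb D\in\mathcal D$ and $\Lambda\ge k+\frac13$. FS-BOLS recovers $\Omega$ if every interval $J=[t,t']\subseteq\Omega$, with $h=\Lambda+1-k+|J|$, satisfies
\begin{equation}\label{fs}
x_t-\frac{2}{h-1/3}\sum_{j\in J}x_j>\frac{\sqrt{3(\bar a+b)}}{c}\,\|\mb W\|_F .
\end{equation}
Conversely, FS-BOLS fails on all the instances constructed for S-BOLS in Theorems~\ref{th:one} and \ref{th:main}.
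\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:fs}.
\end{IEEEproof}

We now compare these results with earlier ones, beginning with the reconstructible sparsity. Define
\[
\Phi(\mb x)=\max_{t\in\Omega}\sum_{j=t+1}^k\Big(\frac{2x_j}{x_t}-1\Big)_+,\qquad
\Lambda_0(\mb x)=\max_{t\in\Omega}\Big(t+\frac2{x_t}\sum_{j=t+1}^kx_j\Big).
\]

\begin{corollary}\label{c:free}
Let $\mb W=\mb 0$. S-BOMP and S-BOLS recover $\Omega$ for every $\mb D\in\mathcal D$ if
\begin{equation}\label{free}
k+\Phi(\mb x)<\Lambda=\frac{1-(d-1)\nu}{d\mu_B},
\end{equation}
and FS-BOLS does so if $k+\Phi(\mb x)+\frac13<\Lambda$. If $\Lambda\le\Lambda_0(\mb x)$, all three fail on some instance with profile $\mb x$. Always $\Lambda_0\le k+\Phi\le\frac32\Lambda_0$, and $\Lambda_0=k+\Phi$ if $\mb x$ is log-convex or $x_k\ge x_1/2$.
\end{corollary}

\begin{IEEEproof}
For $\Lambda>k$, Lemma~\ref{l:water}(i) shows that $\eta_{[t,t']}>0$ exactly when
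\[
\Lambda>k+\sum_{j=t+1}^{t'}\Big(\frac{2x_j}{x_t}-1\Big).
\]
The maximum of the right side is $k+\Phi$ over all intervals, and $\Lambda_0$ over those with $t'=k$. Theorems~\ref{th:main} and \ref{th:fs} now give the recovery and failure claims. Since $(2s-1)_+\le s$ for $0\le s\le1$, we have $\Phi\le\Lambda_0/2$; also $k\le\Lambda_0$. For a log-convex profile, shifting an interval to the right decreases no summand. If $x_k\ge x_1/2$, all summands are nonnegative. In both cases the maximum is attained with $t'=k$.
\end{IEEEproof}

For a flat profile, \eqref{free} is the condition $2k-1<\Lambda$ of \cite{EKB}. For $d=E=1$, it is a closed form of the all-subsets condition in \cite[Theorem 12]{Studer}, whose sufficiency also follows from \cite[Lemma 4]{HDS}. In that special case, the new part is necessity.

For $x_j=q^j$ with $q<1$, comparison with an integral gives $\Phi\le(1-\ln2)/\ln(1/q)$ for every $k$. For example, take $\mu=0.01$ and $q=0.9$. Then \cite[Theorem 2]{HDS} certifies $k\le55$, and the explicit bound \cite[Eq.~(21)]{Studer} certifies $k\le81$. Corollary~\ref{c:free} shows that recovery is guaranteed if and only if $k\le97$. For $x_j=1/j$, the exact threshold is $\Lambda_0=(2/\sqrt{\rm e}+o(1))k\approx1.213k$.

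\begin{remark}
From their Theorem 1, the authors of \cite{LWC} deduce recovery of sufficiently decaying signals whenever $kd<\frac12(d/\mu_B+2d-d\nu/\mu_B)$. This cannot hold. The choice $\nu=0$, $d\ge2$, $\mu_B=1/(kd)$ satisfies the inequality but gives $\Lambda=k$, where Theorem~\ref{th:main} yields failure for every profile.
\end{remark}

We can also weaken \eqref{main} to a condition on consecutive blocks, the form used in \cite{LWC,HDS}.

\begin{corollary}\label{c:ratio}
Let $\mb D\in\mathcal D$, $\Lambda>k$, $\xi_0=\frac{\Lambda-k}{\Lambda-k+2}$ and $\kappa=\frac{\sqrt{\theta-1+2\xi_0}}{\xi_0\sqrt c}$. With $x_{k+1}=0$, S-BOMP and S-BOLS recover $\Omega$ if
\begin{equation}\label{ratio}
x_t>\frac{2(k-t)}{\Lambda-t}\,x_{t+1}+\kappa\|\mb W\|_F\qquad\text{for all }t\in\Omega .
\end{equation}
\end{corollary}

\begin{IEEEproof}
For $J=[t,t']$, put $\xi=1-2/h\ge\xi_0$ and $S=\sum_{j\in J}x_j$. Since $\frac{r-1}{h-2}\le\frac{k-t}{\Lambda-t}$, condition \eqref{ratio} gives
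\[
x_t-2S/h>\xi\kappa\|\mb W\|_F\ge\sqrt{(\theta-1+2\xi)/c}\,\|\mb W\|_F .
\]
Maximizing $\Psi$ over vectors supported on $t$ gives $g_h(\mb x_J)\ge(x_t-2S/h)^2/(\theta-1+2\xi)$. Hence $\|\mb W\|_F<\eta_J$, and Theorem~\ref{th:main} applies.
\end{IEEEproof}

Even this weakened condition improves the earlier ones. For $d=E=1$, we have $\kappa=\sqrt{2\Gamma}$ with $\Gamma=\frac{1-(k-2)\mu}{(1+\mu)(1-k\mu)}>1$. Theorem 5 of \cite{HDS} is \eqref{ratio} combined with \eqref{tail}, but with $\kappa$ replaced by $2\Gamma$ for OMP and by at least $2\sqrt\Gamma$ for OLS. For exactly sparse signals with $\nu=0$ and $\mu_B\to0$, Theorem 2 of \cite{LWC} requires $x_k>2\sqrt E\epsilon$. Condition \eqref{ratio} tends to $x_k>\sqrt{2E}\,\epsilon$, which is optimal because $\eta_{\{k\}}\to x_k/\sqrt2$.

\section{Data Volume Analysis}\label{s:vol}

The worst-case signals above have identical columns. With independent columns, a small data volume makes decay unnecessary.

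\begin{theorem}\label{th:vol}
There is an absolute constant $C$ with the following property. Fix $\mb D\in\mathcal D$ with $\Lambda\ge k+1$, and $\delta\in(0,1)$. Let $\mb X$ be supported on $\Omega$. Suppose that the entries of $\X j$ are $\mathcal N(0,\sigma_j^2)$ and those of $\mb N$ are $\mathcal N(0,\sigma^2)$, all independent, and put $\sigma_0=\min_{j\in\Omega}\sigma_j>0$. No ordering of the blocks is assumed. If
\begin{equation}\label{vol}
dE\ge\frac{C}{a^4}\Big(1+\frac{\sigma^2}{\sigma_0^2}\Big)^2\ln\frac{N_B}{\delta},
\end{equation}
then each of S-BOLS and FS-BOLS recovers $\Omega$ with probability at least $1-\delta$. So does S-BOMP if, in addition, $\sigma^2\le a\sigma_0^2/2$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:vol}.
\end{IEEEproof}

Unlike \cite[Theorem 5]{LWC}, condition \eqref{vol} has no upper limit on $E$. The analyses of simultaneous OMP in \cite{GRSV,Determe} work under other hypotheses on $\mb D$, and their union bounds over subsets of $\Omega$ require $E$ of order at least $k$. Under our hypothesis, the subset-dependent part of a score shrinks as $|J|$ grows, which pays for that union bound.

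\begin{remark}
The dependence on the SNR and on $N_B$ in \eqref{vol} is of optimal order when $\sigma\ge\sigma_0$ and $k\le N_B/2$. Take $\mb D$ orthonormal and all $\sigma_j=\sigma_0$, reveal $k-1$ blocks, and let the last one be uniformly distributed. Each hypothesis has Kullback--Leibler divergence at most $dE\sigma_0^4/(4\sigma^4)$ from the law without the last block. By Fano's inequality, every method errs with probability at least
\[
1-\frac{dE\sigma_0^4/(4\sigma^4)+\ln2}{\ln(N_B-k+1)} .
\]
\end{remark}

\begin{remark}
S-BOMP does need an SNR restriction, for a reason noted in \cite{Determe}. Let $d=1$, $k=2$ and $\sigma_1=\sigma_2=\sigma_0$. Take two correct columns with inner product $\mu$, and a wrong column orthogonal to both. After one correct selection, the squared scores divided by $E$ tend to $(1-\mu^2)^2\sigma_0^2+(1-\mu^2)\sigma^2$ for the correct column and to $\sigma^2$ for the wrong one. If $\mu\sigma>(1-\mu^2)\sigma_0$, the failure probability tends to $1$ as $E\to\infty$.
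\end{remark}

\section{Conclusions}\label{s:con}

One water-filling formula gives the exact worst-case tolerance of each iteration of S-BOMP and S-BOLS. It yields a necessary and sufficient recovery condition for every profile under arbitrary correct initialization, and for every log-convex profile from the empty support. For Gaussian signals, a logarithmic data volume replaces decay.

We have not determined the exact threshold of FS-BOLS, nor the exact empty-start threshold for general profiles. The latter can differ from \eqref{free}. For $d=E=1$, $\mb x=(1,1,s)$ and $\frac14\le\mu<\frac13$, condition \eqref{free} is violated. Yet for small $s$ we have $1-\mu-\mu s>2\mu+s$, so the first selected index is $1$ or $2$, and Theorem~\ref{th:one} then guarantees noiseless recovery.

\appendix

\subsection{Proof of Lemma~\ref{l:water}}\label{a:water}

Consider the continuous function $L\mapsto hL-(h\theta-4)\sum_j(x_j-L)_+-2S$. It is negative at $0$. Where exactly $n_+$ entries exceed $L$, its slope is
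\[
h+(h\theta-4)n_+\ge h(n_++1)-4n_+>(n_+-1)^2\ge0 .
\]
It therefore has a unique positive zero. This zero is below $\max_jx_j$, that is, $\tau>0$, exactly when $h\max_jx_j>2S$. Since $Z=S-\tau$, equation \eqref{level} reads
\begin{equation}\label{level2}
h(L-\theta\tau)=2(Z-\tau).
\end{equation}
For $\mb u\in\mathbb R^r$, write $\bar u=\sum_ju_j$ and $\tilde u_j=u_j-2\bar u/h$. With $\chi=\theta-4r/h^2>0$,
\begin{equation}\label{square}
\|\mb u\|_2^2+(\theta-4/h)\bar u^2=\|\tilde{\mb u}\|_2^2+\chi\bar u^2 .
\end{equation}

(i) Taking $\mb u=\mb e$ in \eqref{square} shows that $g_h(\mb x)>0$ exactly when $\tau>0$. In that case $n_+\ge1$ and $Z\ge n_+L\ge L$. Then \eqref{level2} gives $(h-2n_+)L\ge(h\theta-2)\tau\ge(h-2)\tau>0$. Hence $\tau\le L$ and $h>2n_+$, so that $2\tau/h\le\tau/n_+\le\max_jx_j-L$.

(ii), (iii) The identity $\Psi(\mb e;\mb x)=g_h(\mb x)$ follows from $\sum_je_jx_j=\|\mb e\|_2^2+L\tau$ and \eqref{level}. Let $\mb x'$ be as in (iii), and put
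\[
p_j=z_j+2\tau/h,\qquad p_j'=\max\{p_j,\min\{x_j',L^+\}\} .
\]
Then $p_j\le p_j'\le L^+$. We also have $|x_j'-p_j'|\le|x_j-p_j|$. Indeed, if $x_j\ge L^+$, then $p_j=p_j'=L^+\le x_j'\le x_j$. If $x_j<L^+$, then $|x_j'-p_j'|=(p_j-x_j')_+\le p_j-x_j$.

For $\mb u\ge0$, equation \eqref{level2} gives
\[
\sum_j\tilde u_jp_j'\le\bar u\Big(L^+-\frac2h\sum_jp_j\Big)=\chi\bar u\tau .
\]
Using \eqref{square} and $\mb x-\mb p=\tilde{\mb e}$, we obtain
\begin{align*}
\Psi(\mb u;\mb x')&=2\tilde{\mb u}\T\mb x'-\|\tilde{\mb u}\|_2^2-\chi\bar u^2\\
&\le2\tilde{\mb u}\T(\mb x'-\mb p')-\|\tilde{\mb u}\|_2^2+\chi(2\bar u\tau-\bar u^2)\\
&\le\|\mb x-\mb p\|_2^2+\chi\tau^2=g_h(\mb x).
\end{align*}
The choice $\mb x'=\mb x$ proves (ii). Maximizing over $\mb u$ then proves (iii).

(iv) Let $s=\max_jx_j'/\max\{x_j,L^+\}\le1$. For all $i$ and $j$,
\[
\frac{x_j'}{\max\{x_j,L^+\}}\le\frac{x_i'}{\min\{x_i,L^+\}} .
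\]
This follows from $x_j'/x_j\le x_i'/x_i$ if $j\le i$, and from $x_j'\le x_i'$ if $j>i$. So each $x_i'/s$ lies between $x_i$ and $L^+$. By homogeneity and (iii), $g_h(\mb x')=s^2g_h(\mb x'/s)\le g_h(\mb x)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:one}}\label{a:one}

We use the quantities of Lemma~\ref{l:water} for $\mb x_J$. For a block $w\notin\Omega$, set $x_w=0$, $e_w=\tau$ and $\theta_w=\theta$, and set $\theta_j=1$ for $j\in\Omega$. For $i,j\in J\cup\{w\}$, define
\[
G^\circ_{ij}=c(\theta_i\delta_{ij}-1/h),
\]
where $\delta_{ij}$ is the Kronecker symbol.

\emph{Part (a).} We may assume $\tau>0$. Suppose that some $w\notin\Omega$ maximizes the score. We show that $\|\mb W\|_F\ge\eta_J$.

Up to a common positive factor, the score of block $j$ is the maximum of $\lambda\langle\Dt j\mb U,\mb R\rangle$ over $\|\mb U\|_F=1$. Here $\lambda=1$ for S-BOMP, and $\lambda=\sqrt\alpha/\|\Dt j\mb U\|_F\le1$ for S-BOLS. Take $\mb U_j=\X j/x_j$ for $j\in J$, and let $-\mb U_w$ attain the maximum for block $w$. Write $\mb A_j=\Dt j\mb U_j$, and let $\lambda_j$ be the corresponding weights. Then
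\[
\langle\lambda_j\mb A_j+\lambda_w\mb A_w,\mb R\rangle\le0\qquad(j\in J).
\]
Multiplying by $e_j$ and summing gives $\langle\mb F,\mb R\rangle\le0$, where $\mb F=\sum_{j\in J\cup\{w\}}f_j\mb A_j$ and $f_j=\lambda_je_j$. Now $\mb R=\mb V+\mb P^\bot\mb W$ with $\mb V=\sum_{j\in J}x_j\mb A_j$, so $2\langle\mb F,\mb V\rangle\le\|\mb F\|_F^2+\|\mb W\|_F^2$. Equivalently,
\begin{equation}\label{key}
\|\mb W\|_F^2\ge\sum_{i,j\in J\cup\{w\}}G_{ij}C_{ij},
\end{equation}
where $G_{ij}=\langle\mb A_i,\mb A_j\rangle$ and $C_{ij}=x_ix_j-(x_i-f_i)(x_j-f_j)$. Since $0\le f_j\le x_j$ on $J$, we have $C_{ij}\ge0$ unless $i=j=w$.

Let $C^\circ_{ij}$ be the value of $C_{ij}$ when all weights equal $1$. Direct expansion gives
\[
\sum_{i,j}G^\circ_{ij}C^\circ_{ij}=c\Big[\sum_{j\in J}(2e_jx_j-e_j^2)-\theta\tau^2-\frac{S^2-(S-2\tau)^2}{h}\Big]=c\,\Psi(\mb e_J;\mb x_J)=\eta_J^2 .
\]
It remains to bound the right side of \eqref{key} below by this sum.

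For S-BOMP, $C=C^\circ$, and Lemma~\ref{l:proj} gives $G_{ij}\ge G^\circ_{ij}$ for $i,j\in J$. Write $\|\mb P\D w\mb U_w\|_F=s\sqrt\gamma$ with $0\le s\le1$. Then $G_{iw}\ge-b-s\gamma$ for $i\in J$, and $G_{ww}\le\bar a-s^2\gamma$. As $C_{iw}=\tau z_i$ and $C_{ww}=-\tau^2$, the terms involving $w$ add up to at least
\[
-2\tau Z(b+s\gamma)-\tau^2(\bar a-s^2\gamma).
\]
This expression is nonincreasing for $0\le s\le1$, because $\tau\le Z$. At $s=1$ it equals the corresponding terms for $G^\circ$, since $b+\gamma=c/h$ and $\bar a-\gamma=c(\theta-1/h)$.

For S-BOLS, $G_{ii}=\alpha/\lambda_i^2$, and $G_{ij}\ge-\beta$ for $i\ne j$. The right side of \eqref{key} is therefore at least
\[
B(\boldsymbol\lambda)=\alpha\sum_i\Big(\frac{2e_ix_i}{\lambda_i}-e_i^2\Big)-\beta\sum_{i\ne j}C_{ij}.
\]
Regarded as a function on $(0,1]^{r+1}$, it satisfies
\[
\frac{\partial B}{\partial\lambda_i}=-2e_i\Big[\frac{\alpha x_i}{\lambda_i^2}+\beta\sum_{j\ne i}(x_j-f_j)\Big].
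\]
For $i=w$, the bracket is nonnegative. For $i\in J$ with $e_i>0$, it is at least $\alpha x_i-\beta\tau\ge0$, because $x_i>L\ge\tau$ and $\alpha\ge\beta$. Hence $B(\boldsymbol\lambda)\ge B(1,\dots,1)=\sum_{i,j}G^\circ_{ij}C^\circ_{ij}$.

\emph{Part (b).} We adapt the equiangular dictionaries of \cite{CWX,HDS}. Let $w=k+1$, and choose vectors $\mb v_1,\dots,\mb v_{k+1}$ with
\[
\mb v_i\T\mb v_j=c\,\theta_i\delta_{ij}-b .
\]
This Gram matrix is positive semidefinite whenever $\Lambda\ge k$, since then $c\ge(k+1)b$. Each $\|\mb v_j\|_2^2$ equals $a$, except that $\|\mb v_w\|_2^2=\bar a$ for S-BOMP.

Choose matrices $\mb O_j$ with $\mb O_j\T\mb O_j=\mb I-\mb 1_d\mb 1_d\T/d$, whose ranges are orthogonal to each other and to all $\mb v_i$. Set
\[
\D j=\mb v_j\mb 1_d\T/\sqrt d+\sqrt{1\pm\nu}\,\mb O_j,
\]
with the minus sign only for block $w$ of S-BOMP. Then $\D j\T\D j=(1\pm\nu)\mb I\mp\nu\mb 1_d\mb 1_d\T$, and $\|\D i\T\D j\|_2=b$ for $i\ne j$. Thus $\mb D\in\mathcal D$.

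Take $\X j=x_j\mb 1_d\mb 1_E\T/\sqrt{dE}$ and $\mb N=\mb n\mb 1_E\T/\sqrt E$, with $\mb n$ in the span of the $\mb v_j$. Then $\mb Y=\mb y\mb 1_E\T/\sqrt E$ for some $\mb y=\sum_jy_j\mb v_j$. For any $Q\subsetneq\Omega$ and $i,j\notin Q$, the normal equations give
\begin{equation}\label{ext}
\mb P\mb v_j=-\frac1h\sum_{q\in Q}\mb v_q,\qquad \mb v_i\T\mb P^\bot\mb v_j=G^\circ_{ij}.
\end{equation}
So the S-BOMP score of block $j\notin Q$ is
\begin{equation}\label{score}
c\,|\theta_jy_j-m|,\qquad m=\frac1h\sum_{i\notin Q}y_i .
\end{equation}
In the construction with $\theta=1$, the S-BOLS and FS-BOLS scores are \eqref{score} divided by $\sqrt\alpha$ and by $\sqrt{1-\gamma/d}$, respectively.

Now let $Q=\Omega\setminus J$ and
\begin{equation}\label{noise}
\mb n=-\mb P^\bot\sum_{j\in J\cup\{w\}}e_j\mb v_j .
\end{equation}
By \eqref{ext} and \eqref{g}, $\|\mb n\|_2=\eta_J$. Also $y_j=z_j$ on $J$, $y_w=-\tau$, and $m=(Z-\tau)/h\ge0$. By \eqref{level2}, $|\theta y_w-m|=\theta\tau+m=L-m$. For $j\in J$ we have $-m\le z_j-m\le L-m$. Hence $w$ is a maximizer. \hfill$\blacksquare$

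\subsection{Proof of Theorem~\ref{th:main}}\label{a:main}

(a) Let $J$ be nonempty, and let $L^+$ be the value associated with $\mb x_J$. Suppose that $i_0$ entries of $\mb x$ exceed $L^+$, and that $r_+$ of them are indexed by $J$. The interval $I=[i_0-r_++1,\,i_0+r-r_+]$ lies in $\Omega$ and has $r$ elements. Under the increasing bijection from $J$ to $I$, each magnitude moves towards $L^+$ without crossing it. Lemma~\ref{l:water}(iii) gives $\eta_I\le\eta_J$. Thus $\eta_*=\min_J\eta_J$. Sufficiency follows from Theorem~\ref{th:one}(a) by induction, and necessity from Theorem~\ref{th:one}(b).

(b) Let $J=[t,k]$ attain $\eta^*$, and use the instance \eqref{noise}. By \eqref{ext},
\[
y_j=x_j-2\tau/h\ \ (j<t),\qquad y_j=z_j\ \ (j\in J),\qquad y_w=-\tau .
\]
We claim that $y_1\ge\dots\ge y_k>0$. This is clear if $\tau=0$. Otherwise it follows from $x_t-2\tau/h\ge L$, which is part of Lemma~\ref{l:water}(i).

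Suppose that exactly the first $l<t-1$ blocks have been selected. The corresponding $m$ in \eqref{score} is nonnegative, because $Z\ge\tau$. So block $w$ has score at least $cm$ in \eqref{score}, while $-m<y_j-m\le y_{l+1}-m$ for $l<j\le k$. Therefore $l+1$ or $w$ is a maximizer. By induction, some run either selects $w$ early or reaches $Q=\Omega\setminus J$, where $w$ is a maximizer.

(c) Let $[t,t']\subseteq\Omega$ and $s=k-t'$. By log-convexity, $x_{j+s}/x_j$ is nondecreasing in $j$ and at most $1$. Lemma~\ref{l:water}(iv) gives $\eta_{[t+s,k]}\le\eta_{[t,t']}$.

Finally, let $\Lambda\le k$. Use the construction of Appendix~\ref{a:one} with $\theta=1$, $\mb n=\mb 0$, and $b$ replaced by $a/k\le b$. The resulting matrix still belongs to $\mathcal D$. As in (b), some run either selects $w$ early or reaches $J=\{k\}$. There $h=2$ and $m=x_k/2$, so blocks $k$ and $w$ have equal scores. \hfill$\blacksquare$

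\subsection{Proof of Theorem~\ref{th:fs}}\label{a:fs}

Let $Q\subsetneq\Omega$, $t=\min J$ and $S=\sum_{j\in J}x_j$. Condition \eqref{fs} for the interval $[t,t+r-1]$ implies the same inequality for $J$. By Lemma~\ref{l:proj}, the diagonal entries of each $\mb T_j$ lie between $1$ and $\omega=(1-1/h)^{-1/2}\le\sqrt2$.

If $w\notin\Omega$ is a maximizer, then $\|\Dt t\T\mb R\|_F\le\omega\|\Dt w\T\mb R\|_F$. With $\mb A_j$ and $\mb V$ chosen as for S-BOMP in Appendix~\ref{a:one}, the matrix $\mb F=\mb A_t+\omega\mb A_w$ therefore satisfies $\langle\mb F,\mb R\rangle\le0$. On the other hand,
\[
\langle\mb F,\mb V\rangle\ge c\Big(x_t-\frac{1+\omega}{h}S\Big),\qquad\|\mb F\|_F^2\le(\bar a+b)(1+\omega^2)\le3(\bar a+b).
\]
The inequality $\frac{1+\omega}{h}\le\frac2{h-1/3}$ is equivalent to $(h+\frac13)^2\le\frac43h^2$, which holds because $h\ge\frac73$. So \eqref{fs} gives $\langle\mb F,\mb R\rangle>0$, a contradiction.

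The converse holds because the S-BOLS and FS-BOLS scores are proportional on the instances with $\theta=1$; see \eqref{score}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:vol}}\label{a:vol}

The symbol $\lesssim$ hides absolute constants. Put $n=dE$, $\ell=\ln(N_B/\delta)$ and $\vartheta=\sqrt{\ell/n}\le1$. For each fixed nonempty $J\subseteq\Omega$, let $Q=\Omega\setminus J$, let $t\in J$ maximize $\sigma_t$, and put $v=2\sigma_t^2+\sigma^2$. Since $h\ge r+2$, we have $\gamma\le a/3$, $2a/3\le\alpha\le1$ and $r\beta^2\le\alpha^2/4$.

\emph{Means.} For $j\notin Q$,
\[
\mathbb E\|\mb K_j\mb Y\|_F^2=E\Big(\sum_{i\in J}\sigma_i^2\|\mb K_j\D i\|_F^2+\sigma^2\|\mb K_j\|_F^2\Big).
\]
Let $w\notin\Omega$ and $i\in J$. For S-BOLS, Lemma~\ref{l:proj} gives $\|\mb K_t\D t\|_F^2\ge d\alpha$ and $\|\mb K_w\D i\|_F^2\le d\beta^2/\alpha$. For the other two algorithms, the bounds are $d\alpha^2$ and $\frac32d\beta^2$. In all cases, the signal term of $t$ exceeds that of $w$ by at least $\frac58n\alpha^2\sigma_t^2\ge\frac5{18}na^2\sigma_t^2$.

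For S-BOLS and FS-BOLS, $\|\mb K_j\|_F^2=d$, so the noise terms are equal. For S-BOMP, they differ by at most $n\gamma\sigma^2\le na^2\sigma_t^2/6$. Thus
\begin{equation}\label{gap}
\mathbb E\|\mb K_t\mb Y\|_F^2-\mathbb E\|\mb K_w\mb Y\|_F^2\ge na^2\sigma_t^2/9 .
\end{equation}

\emph{Decomposition.} Let $\mb K_j^0$ be the matrix $\mb K_j$ for $Q=\emptyset$. We claim that, for distinct $i,j\notin Q$,
\begin{equation}\label{small}
\|\mb K_j^0\|_2\le\sqrt2,\qquad\|\mb K_j\D i\|_2\le2/r,\qquad\|\mb K_j-\mb K_j^0\|_2\le2/\sqrt h .
\end{equation}
The first two bounds follow from $\bar a<2$ and Lemma~\ref{l:proj}. For S-BOMP and FS-BOLS, the third follows from $\|\mb P\D j\|_2\le h^{-1/2}$ and $\|\mb T_j-\mb I\|_2\le1/h$. For S-BOLS, the two orthogonal projectors have equal rank, so $\|\mb K_j-\mb K_j^0\|_2=\|(\mb I-\mb K_j)\mb K_j^0\|_2\le\|\mb P\mb K_j^0\|_2\le\sqrt{\gamma/a}\le h^{-1/2}$.

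For $j=t$ or $j\notin\Omega$, write $\mb K_j\mb Y=\mb F_j+\mb H$, where
\[
\mb F_j=\mb K_j^0(\D j\X j+\mb N),\qquad
\mb H=(\mb K_j-\mb K_j^0)(\D j\X j+\mb N)+\sum_{i\in J\setminus\{j\}}\mb K_j\D i\X i .
\]
The matrix $\mb F_j$ does not depend on $J$. Both $\mb F_j$ and $\mb H$ are images of one standard Gaussian vector under linear maps of rank at most $2n$. By \eqref{small} and independence, the squared norms of these maps are $\lesssim v$ and $\lesssim v/r$, respectively. Hence $\Xi=2\langle\mb F_j,\mb H\rangle+\|\mb H\|_F^2$ is a Gaussian quadratic form of rank $\lesssim n$ and norm $\lesssim v/\sqrt r$.

\emph{Concentration.} The Hanson--Wright inequality \cite{RV} states that, for a symmetric matrix $\mb B$ and a standard Gaussian vector $\mb g$,
\[
|\mb g\T\mb B\mb g-\operatorname{tr}\mb B|\lesssim\|\mb B\|_F\sqrt s+\|\mb B\|_2\,s
\]
with probability at least $1-2{\rm e}^{-s}$. Apply it to each $\|\mb F_j\|_F^2$ with $s=6\ell$. For each pair $(J,j)$, apply it to $\|\mb H\|_F^2$ and $\Xi$ with $s=6r\ell$. The total failure probability is at most
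\[
2N_B{\rm e}^{-6\ell}+4\sum_{r\ge1}N_B^{r+1}{\rm e}^{-6r\ell}<\delta .
\]
Outside this event, simultaneously for all $(J,j)$,
\begin{align*}
\big|\|\mb F_j\|_F^2-\mathbb E\|\mb F_j\|_F^2\big|&\lesssim vn\vartheta, &\|\mb F_j\|_F^2+\mathbb E\|\mb F_j\|_F^2&\lesssim vn,\\
|\Xi-\mathbb E\Xi|&\lesssim vn(\vartheta+\sqrt r\,\vartheta^2), &\|\mb H\|_F^2+\mathbb E\|\mb H\|_F^2&\lesssim vn(1/r+\vartheta^2).
\end{align*}
If $r\le\vartheta^{-2}$, the lower left bound gives $|\Xi-\mathbb E\Xi|\lesssim vn\vartheta$. If $r>\vartheta^{-2}$, the two bounds on the right and the Cauchy--Schwarz inequality give $|\Xi|+\mathbb E|\Xi|\lesssim vn\vartheta$. In both cases, the squared score $\|\mb F_j\|_F^2+\Xi$ differs from its mean by $\lesssim vn\vartheta$.

Since $v/\sigma_t^2\le2+\sigma^2/\sigma_0^2$, condition \eqref{vol} with $C$ large enough makes this deviation less than half of the lower bound in \eqref{gap}. Then, for every $J$, block $t$ has a higher score than every block outside $\Omega$. Recovery follows by induction. \hfill$\blacksquare$

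\end{document}
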